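\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Pu}{P_\mathrm{u}}
\newcommand{\Pn}{P_\mathrm{n}}
\newcommand{\Pp}{P_\mathrm{p}}
\newcommand{\Su}{S_\mathrm{u}}
\newcommand{\Sp}{S_\mathrm{p}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}

\title{When Is Class-Prior Estimation Valid without Irreducibility?\\ A Characterization for Random Positive Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
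\maketitle

\begin{abstract}
\textit{Class-prior estimation} (CPE) recovers the proportion of positives from positive and unlabeled data. Standard methods need the negative class to be \textit{irreducible}, and Yao et al.\ asked whether CPE can be made valid without this assumption. We answer the question in the model where the positive distribution is drawn from a known law $\mu$, while the class-prior and the negative distribution are \textit{arbitrary} but fixed before the draw. For every $\mu$ on every standard Borel space, we determine the large-sample minimax $L^r$ error, $0<r<1$, up to constants depending only on $r$. It is given by weighted Dirichlet eigenvalues of the simplex. This yields necessary and sufficient conditions for consistency. In particular, CPE is uniformly consistent over all negative classes whenever the positive density has probability zero of lying in any fixed bounded-kernel reproducing kernel Hilbert space, whatever the reference measure. For Haar series with independent uniform coefficients and amplitudes $\varepsilon_\ell$, consistency is possible exactly when $\sum_\ell(2^\ell\varepsilon_\ell^2)^{1/3}=\infty$. For such series with smoothness $s$ in dimension $d$, the minimax rate is $n^{-(d-2s)/(2d+4s)}$ if $s<d/2$, $(\log n)^{-3/2}$ if $s=d/2$, and constant if $s>d/2$.
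\end{abstract}

\section{Introduction}

\textit{Positive-unlabeled} (PU) learning trains a classifier when only one class has labeled examples \citep{denis,elkan}. We work in its \textit{case-control} setting. The learner receives a sample $\Sp$ from the positive distribution $\Pp$ and an independent sample $\Su$ from
\begin{equation}\label{eq:mix}
\Pu=\pi\Pp+(1-\pi)\Pn .
\end{equation}
Neither the negative distribution $\Pn$ nor the class-prior $\pi$ is known. The usual risk estimators for PU classification take $\pi$ as an input \citep{duplessis,kiryo}, so they depend on \textit{class-prior estimation} (CPE).

Most nonparametric CPE methods estimate the largest proportion $\kappa^*$ of $\Pp$ that fits inside $\Pu$ \citep{blanchard,scott,ramaswamy,garg}. This equals $\pi$ under the \textit{irreducibility} assumption and is too large otherwise. \citet{yao} asked whether the assumption can be removed, and proposed to reduce the bias by \textit{regrouping} mass from one class into the other. Later work obtains consistency by placing other conditions on the negative class \citep{zhu,hirose,li}.

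In this paper, we leave the form of $\Pn$ unrestricted. The worst-case obstruction to CPE is a negative class that contains an exact copy of the positive class, and building one requires knowledge of $\Pp$. We therefore let an adversary choose $(\pi,\Pn)$ first, and then draw $\Pp$ from a law $\mu$ known to both the adversary and the learner. Irreducibility can fail for every draw in this model. We ask for which $\mu$ the class-prior can be estimated nevertheless, and how accurately.

Our main result, Theorem~\ref{thm:main}, determines the limiting minimax error for every $\mu$, up to constants, in the $L^r$ loss with $0<r<1$. Theorem~\ref{thm:equiv} turns it into an exact criterion: CPE is consistent if and only if a negative class cannot exchange a fixed amount of mass with a positive fraction of a long sequence of independent positive classes. Theorem~\ref{thm:kernel} gives kernel conditions for success and for failure. Theorems~\ref{thm:haar} and~\ref{thm:rates} give the exact threshold and the finite-sample minimax rates for random Haar densities. For the rough members of this family, a simple estimator converges at a polynomial rate against every $\Pn$, although $\kappa^*-\pi\ge\frac23(1-\pi)$ when $\Pn$ is uniform.

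The main new tool is a dimension-free converse to the van Trees bound (Lemma~\ref{lem:smooth}). It converts any way of hiding $\pi$, however singular, into one with small Fisher information, in all directions at once.

Section~\ref{sec:ident} reviews earlier work and states the model. Section~\ref{sec:method} presents an estimator and the general theory. Section~\ref{sec:rates} treats Haar densities, and Section~\ref{sec:con} concludes. The proofs are in Appendix~\ref{app}.

\section{Irreducibility and Its Alternatives}\label{sec:ident}

\textbf{The irreducibility assumption.}
Let $\beta^*$ be the largest $\beta$ with $\beta\Pp\le\Pn$. Then $\kappa^*=\pi+(1-\pi)\beta^*$, and irreducibility is the condition $\beta^*=0$ \citep{blanchard}. Convergence rates are known under stronger conditions, such as anchor sets and separability \citep{scott,ramaswamy}.

\textbf{Other conditions on the negative class.}
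The bias reduction proved by \citet{yao} concerns an ideal regrouping defined through $\Pn$. \citet{zhu} showed that an idealization of the implemented procedure underestimates $\pi$ under irreducibility. They also identified $\pi$ from a known, tight upper bound on the class-posterior. \citet{hirose} use conditional independence of features given the class, and \citet{li} use a block additive log density ratio. Each of these identification results restricts $\Pn$.

\textbf{A random positive class.}
Let $\X$ be a standard Borel space and let $\M$ be the set of nonnegative measures on $\X$ of mass at most one. We encode $(\pi,\Pn)$ by $N=(1-\pi)\Pn\in\M$ and write
\[
P=\Pp,\qquad \pi(N)=1-N(\X),\qquad U=\Pu=N+\pi(N)P .
\]
First $N$ is fixed. Then $P\sim\mu$ is drawn, and then $\Sp$ and $\Su$ are drawn, each with $n$ i.i.d.\ points. Fix $r\in(0,1)$, write $\|Z\|_r=(\E|Z|^r)^{1/r}$, and define
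\begin{equation}\label{eq:risk}
R_n(\mu)=\inf_{\hat\pi}\ \sup_{N\in\M}\ \|\hat\pi-\pi(N)\|_r .
\end{equation}
The expectation includes the draw of $P$. Estimators take values in $[0,1]$, may be randomized, and may depend on $\mu$. The minimax mean absolute error lies between $R_n$ and $R_n^r$, so consistency does not depend on the choice of loss. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $r$.

\textbf{Related ideas.}
The model is in the spirit of independence of mechanisms \citep{scholkopf}. The closest statistical result is that of \citet{datta} on spatial confounding. They recover a regression slope between Gaussian fields by local differencing, and find a threshold at a smoothness gap of $d/2$. Our Algorithm~\ref{alg} also uses local differences. The threshold $d/2$ appears as well in the study by \citet{steinwart} of Gaussian paths in reproducing kernel Hilbert spaces (RKHSs). Minimizing Fisher information over a bounded set is a classical device in minimax theory \citep{bickel,gill}, and \citet{smirnov} used it to confine random walks. Our exact Haar threshold uses a lemma from the recent proofs of the Koml\'os conjecture \citep{guo,karingula}.

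\section{CPE against an Arbitrary Negative Class}\label{sec:method}

\subsection{Motivation}

Suppose that $\X$ consists of $k$ pairs of points. Within each pair, $P$ assigns masses $(1+\varepsilon)/(2k)$ and $(1-\varepsilon)/(2k)$, in an order chosen by an independent fair coin. If $\Pn$ is uniform, then $\kappa^*=\pi+(1-\pi)/(1+\varepsilon)$. For small $\varepsilon$, this is close to one whatever $\pi$ is.

Now let $A^+$ and $A^-$ be the sets of heavier and lighter points. For any $N$,
\[
\frac{U(A^+)-U(A^-)}{P(A^+)-P(A^-)}=\pi+\frac{N(A^+)-N(A^-)}{\varepsilon}.
\]
Since $N$ was fixed before the coins were tossed, the last numerator is a sum of $k$ terms with independent random signs. If every pair has $N$-mass at most $4/k$, the root mean square error is at most $2/(\varepsilon\sqrt k)$. Thus the negative class can cancel from a contrast even when it is present everywhere.

\subsection{Practical Implementation}

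Algorithm~\ref{alg} applies this idea to samples. It discards cells with large unlabeled mass, which protects it against concentrated negative classes. Once the points have been assigned to cells, it runs in time $O(n+k)$. We write $Q(g)=\int g\,dQ$.

\begin{algorithm}[ht]
\caption{Contrast CPE}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Samples $\Sp,\Su$ and a partition of $\X$ into $k$ cells, each split into two halves. For a cell $B$, let $h_B$ be $1$ on its first half, $-1$ on its second half, and $0$ elsewhere.
\end{algorithmic}
\begin{algorithmic}[1]
\STATE Split each sample into two parts of size $n'=\lfloor n/2\rfloor$, with empirical measures $\hat P_1,\hat P_2$ and $\hat U_1,\hat U_2$;
\STATE For each cell, set $z_B=\operatorname{sign}\hat P_1(h_B)\in\{0,\pm1\}$ and $\chi_B=\mathbf 1\{\hat U_1(B)\le4/k\}$;
\STATE Form the contrast $g=\sum_B\chi_Bz_Bh_B$.
\end{algorithmic}
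\begin{algorithmic}
\STATE \textbf{Output:} $\hat U_2(g)/\hat P_2(g)$ clipped to $[0,1]$, or $0$ if the denominator vanishes.
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:rates} proves that this estimator is rate-optimal for rough Haar densities. We first determine what any estimator can do for a general $\mu$.

\subsection{Theoretical Justification}

\textbf{The width of a law}\ \
Moving mass $aP$ from the positive class to the negative class replaces $N$ by $N+aP$. This lowers $\pi$ by $a$ and leaves $U$ unchanged. An adversary who does not know $P$ therefore wants a random $N$ whose law changes little under such a shift, for many $P$ at once. The following definition measures how well this can be done.

For a finite measurable partition $\A=(A_1,\dots,A_m)$, write $P_\A=(P(A_j))_{j\le m}$, and similarly for other measures. Let $\Delta_m=\{x\in[0,\infty)^m:\sum_jx_j\le1\}$, and define $q$ by $1/q=1/r+1/2$.

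\begin{defi}[Width]
For a bounded measurable weight $\rho=\rho(P)\ge0$ with $\E\rho>0$, let
\[
\lambda(\A,\rho)=\inf_u\int\nabla u(x)^\top\,\E[\rho^2P_\A P_\A^\top]\,\nabla u(x)\,dx,
\]
where $u$ ranges over Lipschitz functions on $\R^m$ that vanish outside $\Delta_m$ and satisfy $\int u^2=1$. Define
\[
W(\mu,\A)=\sup_\rho\frac{\|\rho\|_q}{\sqrt{\lambda(\A,\rho)}},\qquad W(\mu)=\inf_\A W(\mu,\A).
\]
\end{defi}

Thus $\lambda(\A,\rho)$ is the bottom of the Dirichlet spectrum of the simplex, for the operator whose coefficients are the weighted second moments of $P$. The weight allows the adversary to concentrate on part of $\mu$.

\begin{thm}\label{thm:main}
For every law $\mu$, every $n\ge1$, and every partition $\A$ with at most $n^{1/3}$ cells,
\[
c\,W(\mu)\le R_n(\mu)\le C\,W(\mu,\A).
\]
The upper bound is attained by an estimator that uses only the cell counts. Consequently,
\[
\lim_{n\to\infty}R_n(\mu)\asymp W(\mu).
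\]
\end{thm}

The constants do not depend on $\X$, $\mu$ or $\A$. The weights can be dropped for log-concave laws, such as the uniform law on a convex set of histograms.

\begin{prop}\label{prop:lc}
If $P_\A$ has a log-concave law, then $W(\mu,\A)\asymp\lambda(\A,1)^{-1/2}$.
\end{prop}

\textbf{When CPE is always valid}\ \
Consistency can also be described directly by regrouping moves.

\begin{defi}[Regrouping path]
Given distributions $P_1,\dots,P_T$ and $a>0$, a regrouping path is a sequence $N_0,\dots,N_T\in\M$ with $N_t-N_{t-1}\in\{0,aP_t,-aP_t\}$. The path may depend on all of $P_1,\dots,P_T$. Let $V_T(a)$ be the largest number of nonzero steps in such a path.
\end{defi}

\begin{thm}\label{thm:equiv}
For every law $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some sequence of estimators converges in probability to $\pi$ for every fixed $(\pi,\Pn)$.
\item[(b)] $R_n(\mu)\to0$, that is, the convergence can be made uniform over all $(\pi,\Pn)$.
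\item[(c)] $W(\mu)=0$.
\item[(d)] For i.i.d.\ $P_1,P_2,\ldots\sim\mu$ and every $a>0$, we have $\E V_T(a)/T\to0$.
\end{enumerate}
\end{thm}

Under these conditions, consistency also holds when $N$ is random and the law of $(N,P)$ is absolutely continuous with respect to a product $\nu\otimes\mu$. Indeed, the conditional error probability is bounded and tends to zero in $\nu\otimes\mu$-measure. This covers any dependence with finite mutual information. Moreover, if $\pi<1$, any consistent estimator of $\kappa^*$ then gives a consistent estimator of $\beta^*=(\kappa^*-\pi)/(1-\pi)$. So the violation of irreducibility can itself be measured from PU data.

\textbf{A kernel criterion}\ \
Let $Q$ be a probability measure on $\X$ and let $\phi$ be a measurable map from $\X$ to the unit ball of $\ell^2$. Set
\[
\|P\|_{Q,\phi}=\inf\{|b|:\ b\in\ell^2,\ dP=\langle b,\phi\rangle\,dQ\},\qquad \inf\emptyset=\infty .
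\]
This is the norm of the density of $P$, modulo $Q$-null sets, in the RKHS with kernel $\langle\phi(x),\phi(y)\rangle$. For a standard Gaussian sequence $\xi$, let $M(\phi)=1+\sup_F\E\max_{x\in F}|\langle\xi,\phi(x)\rangle|$, where $F$ ranges over finite subsets of $\X$.

\begin{thm}\label{thm:kernel}
Let $K(Q,\phi)=\big\|1/\|P\|_{Q,\phi}\big\|_r$. For every law $\mu$,
\[
\sup_{Q,\phi}\frac{K(Q,\phi)}{13M(\phi)}\le W(\mu)\le4\sup_{Q,\phi}K(Q,\phi).
\]
Hence $R_n(\mu)\to0$ if, for each fixed $(Q,\phi)$, $\|P\|_{Q,\phi}=\infty$ almost surely. No estimator is consistent for all $(\pi,\Pn)$ if $\Pr(\|P\|_{Q,\phi}<\infty)>0$ for some $(Q,\phi)$ with $M(\phi)<\infty$.
\end{thm}

The sufficient condition asks for no symmetry, stationarity or independence among the features of $P$. We will see below that it is not necessary.

\section{Sharp Rates for Random Haar Densities}\label{sec:rates}

Let $\X=[0,1)^d$. Let $\D_\ell$ be the partition into $2^\ell$ boxes obtained by halving the coordinates cyclically. For $B\in\D_\ell$, define $h_B$ from its two halves in $\D_{\ell+1}$. In this section, $\mu$ is the law of the distribution with Lebesgue density
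\begin{equation}\label{eq:haar}
1+\sum_{\ell\ge0}\varepsilon_\ell\sum_{B\in\D_\ell}\xi_Bh_B,\qquad \varepsilon_\ell>0,\quad\sum_\ell\varepsilon_\ell\le\tfrac12,
\end{equation}
where the $\xi_B$ are independent and uniform on $[-1,1]$. This density lies in $[\frac12,\frac32]$. If $\Pn$ is uniform, then $\beta^*\ge\frac23$ for every draw, so a method that converges to $\kappa^*$ has bias at least $\frac23(1-\pi)$.

\subsection{The Exact Threshold}

\begin{thm}\label{thm:haar}
In model \eqref{eq:haar}, let $\Sigma_L=\sum_{\ell<L}(2^\ell\varepsilon_\ell^2)^{1/3}$. Then $R_n(\mu)\le C(1+\Sigma_L)^{-3/2}$ whenever $8^L\le n$, and
\[
\lim_{n\to\infty}R_n(\mu)\asymp(1+\Sigma_\infty)^{-3/2}.
\]
In particular, CPE can be consistent against every negative class if and only if $\Sigma_\infty=\infty$.
\end{thm}

For example, let $\varepsilon_\ell=\varepsilon_02^{-\ell/2}(\ell+1)^{-b}$. Consistency is possible exactly when $b\le3/2$. For $b>1$, all the densities \eqref{eq:haar} lie in a ball of one bounded-kernel RKHS, with features $1$ and $(\ell+1)^{-b/2}h_B$. Thus the width detects consistency in the range $1<b\le3/2$, where the kernel condition fails.

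\subsection{Finite-Sample Rates}

Now let $\varepsilon_\ell=\varepsilon_02^{-\ell s/d}$ with $s>0$. The density then oscillates by $O(t^s)$ on dyadic cubes of side $t$, and we call $s$ its smoothness.

\begin{thm}\label{thm:rates}
In model \eqref{eq:haar} with these amplitudes, for $n\ge2$ and with constants depending only on $r$, $s/d$ and $\varepsilon_0$,
\[
R_n(\mu)\asymp
\begin{cases}
n^{-\frac{d-2s}{2d+4s}}, & s<d/2,\\
(\log n)^{-3/2}, & s=d/2,\\
1, & s>d/2 .
\end{cases}
\]
For $s<d/2$ and large $n$, Algorithm~\ref{alg} attains this rate, even in mean absolute error, when run on $\D_\ell$ for the largest $\ell$ with $100\cdot2^\ell\le n'\varepsilon_\ell^2$.
\end{thm}

The upper bounds hold for all $\Pn$, including singular ones. The exponent tends to the parametric value $1/2$ as $s/d\to0$.

\section{Conclusion}\label{sec:con}

We have characterized when CPE is valid against an arbitrary negative class, provided that the positive class is drawn independently from a known law. Some restriction on the dependence is unavoidable, because $N$ and $N+aP$ generate the same data. Our general theorem gives matching bounds in the large-sample limit and for $r<1$, and its estimator comes from a minimax argument. Efficient estimators and matching finite-sample bounds for general $\mu$ remain open.

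\section*{Appendix}
\appendix
\section{Proofs}\label{app}

Throughout, $|\cdot|$ is the Euclidean norm, $\TV\in[0,1]$ is total variation distance, and $\nu+v$ is the translate of a law $\nu$ by $v$.

\subsection{Fisher Information and Width}

For a compactly supported law $\nu$ on $\R^m$, a vector $N\sim\nu$, and $v\in\R^m$, define
\[
I_\nu(v)=\sup_{g\in C^1(\R^m)}\E[2\partial_vg(N)-g(N)^2]\in[0,\infty].
\]
We use the following elementary facts.
\begin{enumerate}
\item[(F1)] By the Riesz theorem, $I_\nu(v)<\infty$ exactly when there is a score $s_v\in L^2(\nu)$ with $\E\partial_vg=\E gs_v$ for all $g$. In that case $I_\nu(v)=\E s_v^2$. The score is linear in $v$, so $\sqrt{I_\nu}$ is a Hilbert norm on the subspace where it is finite. Also, $I_\nu(v)$ is convex in $\nu$.
\item[(F2)] $\TV(\nu,\nu+v)\le\frac12\sqrt{I_\nu(v)}$. To see this, integrate $\frac{d}{dt}\E g(N+tv)=\E[g(N+tv)s_v(N)]$ over $[0,1]$, for $|g|\le1$.
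\item[(F3)] If $N'$ is bounded and independent of $N$, and $0<\eta<1$, the information of $(1-\eta)N+\eta N'$ is at most $(1-\eta)^{-2}I_\nu$. This follows by conditioning on $N'$.
\item[(F4)] If $\nu$ is supported on $\Delta_m$ and $\sum_jv_j=1$, then $I_\nu(v)\ge4$. Take $g(x)=4\sum_jx_j-2$.
\item[(F5)] Let $\zeta$ have density $30x^2(1-x)^2$ on $[0,1]$, whose Fisher information is $40$. The vector $Z=(\zeta_1,\dots,\zeta_m)/m$ of independent copies lies in $\Delta_m$ and has information $40m^2|v|^2$.
\end{enumerate}

\begin{lemm}\label{lem:dual}
With $\nu$ ranging over laws on $\Delta_m$, and with $0\cdot\infty=0$,
\[
4\lambda(\A,\rho)=\inf_\nu\E[\rho^2I_\nu(P_\A)],\qquad W(\mu,\A)=2\sup_\nu\big\|I_\nu(P_\A)^{-1/2}\big\|_r .
\]
\end{lemm}

\begin{proof}
If $\nu$ has density $u^2$ for an admissible $u$, integration by parts gives $I_\nu(v)=4\int(\partial_vu)^2$. For a general $N\sim\nu$, consider $(1-\eta)N+\eta Z\in\Delta_m$ with $Z$ independent of $N$. The density of $\eta Z$ is $w^2$ for a Lipschitz function $w$. The sum therefore has density $u^2$, where $u(x)=\|w(x-(1-\eta)N)\|_2$ is admissible. The first identity follows from (F3) as $\eta\to0$.

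Write $I=I_\nu(P_\A)$. For $\nu$ with density $u^2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\rho\|_q\le\|\rho\sqrt I\|_2\,\|I^{-1/2}\|_r .
\end{equation}
Minimizing over $u$ proves ``$\le$'' in the second identity. Conversely, take any $\nu$ with $G=\E I^{-r/2}>0$, and let $\rho=I^{-1/2-r/4}$, which is bounded by (F4). Then $\E\rho^q=\E\rho^2I=G$, so $W(\mu,\A)\ge2G^{1/q-1/2}=2G^{1/r}$.
\end{proof}

We next pass to the whole space. By the Borel isomorphism theorem, we may take $\X$ to be a closed subset of $\{0,1\}^{\mathbb N}$. Let $\A_k$ be its partition by the first $k$ digits. Then $\M$ is weakly compact and metrizable, and $N\mapsto N_{\A_k}$ is continuous. For a law $\nu$ on $\M$ and a finite signed measure $h$, define $I_\nu(h)$ as above, using all test functions $g(N_{\A_k})$ with $g\in C^1$ and $k\ge1$. These functions generate the $\sigma$-algebra on finite measures and are dense in $L^2(\nu)$. Hence (F1), (F2) and (F4) remain valid.

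\begin{lemm}\label{lem:least}
There is a law $\nu$ on $\M$ with $\|I_\nu(P)^{-1/2}\|_r\ge W(\mu)/2$.
\end{lemm}

\begin{proof}
For each $k$, Lemma~\ref{lem:dual} gives a law $\nu_k$ with $\|I_{\nu_k}(P_{\A_k})^{-1/2}\|_r\ge W(\mu)/2-1/k$. Lift $\nu_k$ to $\M$ by placing the mass of each cell at a fixed point of that cell. Pass to a subsequence that converges weakly to some $\nu$.

Each fixed test function, and its derivative along $P$, is bounded and continuous on $\M$. It is also a test function for $\nu_k$ when $k$ is large. Thus $I_\nu(P)\le\liminf_kI_{\nu_k}(P_{\A_k})$ along the subsequence, for every $P$. The reverse Fatou lemma, applicable by (F4), completes the proof.
\end{proof}

\subsection{A Converse to the van Trees Bound}

Fix $\gamma=(1+1/r)/2$, so that $1<\gamma<1/r$, and let $w_i=i^{-\gamma}/\sum_{j\ge1}j^{-\gamma}$. For a law $\nu$ on $\Delta_m$, let $\nu^*$ be the law of $\sum_iw_iN_i$ with $N_i$ i.i.d.\ from $\nu$. By convexity, $\nu^*$ is supported on $\Delta_m$. The regularizing effect of convolutions is classical \citep{jessen,bobkov}. We need the following dimension-free form, in which one law $\nu^*$ serves for all directions.

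\begin{lemm}\label{lem:smooth}
Let $v\ne0$. Let $(N,N')$ be an exchangeable pair with marginal $\nu$ such that $N'-N=av$ for a real random variable $a$. Then $\E|a|^r\le C\,I_{\nu^*}(v)^{-r/2}$.
\end{lemm}

\begin{proof}
Fix $t>0$ with $\theta=\Pr(t<|a|\le2t)>0$. Put $j=\lceil1/\theta\rceil$ and $\tau=tw_j$, and note that $1\le j\theta\le2$. We first prove
\begin{equation}\label{eq:tau}
I_{\nu^*}(v)\le C\tau^{-2}.
\end{equation}

Take i.i.d.\ copies $(O_i,|a_i|)$ of $((N+N')/2,|a|)$ and independent fair signs $s_i$. By exchangeability, the vectors $O_i+s_i|a_i|v/2$ are i.i.d.\ with law $\nu$. Call $i$ \emph{active} if $i\ge j$ and $t<|a_i|\le2t$. Let $c_i=w_i|a_i|/2$ for active $i$, and $c_i=0$ otherwise.

Condition on all the $(O_i,|a_i|)$ and on the inactive signs. The sum defining $\nu^*$ is then $x+Yv$, where $x$ is fixed and $Y=\sum_is_ic_i$. We have $|Y|\le\Lambda:=\sum_ic_i$, and
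\[
\|\Lambda\|_2\le t\theta\sum_{i\ge j}w_i+t\Big(\theta\sum_{i\ge j}w_i^2\Big)^{1/2}\le C\tau .
\]

The conditional characteristic function of $Y$ is $\Phi(\omega)=\prod_i\cos(c_i\omega)$. For $|\omega|\tau\ge1$, put $J=j(|\omega|\tau)^{1/\gamma}$. The interval $[J,2J]$ contains at least $J/2$ integers, and each is active independently with probability $\theta$. For these integers, $w_it|\omega|=(J/i)^\gamma$. So an active one has $2^{-\gamma-1}\le c_i|\omega|\le1$, and $\cos^2(c_i\omega)\le1-c$. Therefore
\[
\E\Phi(\omega)^2\le(1-c\theta)^{J/2}\le\exp\big(-c(|\omega|\tau)^{1/\gamma}/2\big).
\]
By Minkowski's inequality, $H=\int\omega^2|\Phi(\omega)|\,d\omega$ satisfies $\|H\|_2\le C\tau^{-3}$.

Almost surely, then, $Y$ has a conditional density $f\in C^2(\R)$ supported on $[-\Lambda,\Lambda]$, with $|f''|\le H$. Since $0\le f(y)+zf'(y)+Hz^2/2$ for every $z$, we have $(f')^2\le2Hf$. For a test function $g$, let $G(y)=g(x+yv)$. Then
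\[
\int(2G'-G^2)f=\int(-2Gf'-G^2f)\le\int_{\{f>0\}}\frac{(f')^2}{f}\le4H\Lambda .
\]
Taking expectations and applying Cauchy--Schwarz proves \eqref{eq:tau}.

Let $\sigma=I_{\nu^*}(v)^{-1/2}$. As $w_j\ge c\theta^\gamma$, inequality \eqref{eq:tau} gives
\[
\Pr(t<|a|\le2t)\le C(\sigma/t)^{1/\gamma}\qquad\text{for all }t>0.
\]
If $\sigma=0$, then $a=0$ almost surely. Otherwise, since $r<1/\gamma$,
\[
\E|a|^r\le\sigma^r+C\sum_{i\ge0}(2^{i+1}\sigma)^r2^{-i/\gamma}\le C\sigma^r.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Lower bound.}
Draw $N$ from the law $\nu$ of Lemma~\ref{lem:least}, independently of $P$. Condition on a value of $P$ with $I=I_\nu(P)<\infty$, and let $e=\hat\pi-\pi(N)$. Extend the formulas for $\pi(N)$ and $U$ to all finite measures $N$, and set $\hat\pi=0$ when $U$ is not a probability measure.

Replacing $N$ by $N+aP$ leaves $U$ unchanged and increases $e$ by $a$. For $a=I^{-1/2}$, fact (F2) gives
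\[
\Pr(-a/2<e\le a/2)=\Pr(e\le a/2)-\Pr(e+a\le a/2)\le\TV(\nu,\nu+aP)\le\tfrac12 .
\]
Averaging over $P$, we obtain, for every estimator and every $n$,
\begin{equation}\label{eq:bayes}
\E|\hat\pi-\pi(N)|^r\ge\tfrac14\E I_\nu(P)^{-r/2}\ge\tfrac14\big(W(\mu)/2\big)^r .
\end{equation}

\textbf{Upper bound.}
Let $\A$ have $m\le n^{1/3}$ cells, and identify measures with their vectors of cell masses. Let $\hat P,\hat U$ be the empirical vectors. Put
\[
\Gamma=\sup_\nu\E I_\nu(P)^{-r/2}=(W(\mu,\A)/2)^r .
\]
By (F5), $\Gamma\ge1/(7m)$, and so $m^2/n\le7\Gamma$.

The counts take finitely many values. Thus both $N$ and the deterministic estimators range over compact sets, on which the risk is jointly continuous. By the minimax theorem for mixed strategies, it suffices to find, for each prior $\nu$ on $\Delta_m$, an estimator with $\E|\hat\pi-\pi(N)|^r\le C\Gamma$.

\emph{Step 1: a posterior pair.}
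Let $N\sim\nu$ be independent of $P$. Given the counts, draw $N'$ afresh from the posterior and output $\pi(N')$. Write $a=\pi(N)-\pi(N')$. Conditionally on $\hat P$, the law of $(N,N',\hat U)$ is symmetric in $N$ and $N'$, and $N$ still has law $\nu$.

The residual $e=\hat U-N-\pi(N)\hat P=(\hat U-U)-\pi(N)(\hat P-P)$ satisfies $\E|e|^2\le2/n$. By symmetry, so does $e'=\hat U-N'-\pi(N')\hat P$. With $b=e'-e$,
\[
N'-N+b=a\hat P,\qquad\E|b|^2\le8/n .
\]

\emph{Step 2: absorbing the sampling error.}
Take an independent $Z$ as in (F5), with density $f$. Let $\chi$ be a Bernoulli variable with conditional success probability $\min\{1,f(Z+b)/f(Z)\}$. Set
\[
X=\tfrac12(N+Z),\qquad X'=X+\tfrac12a\chi\hat P .
\]
When $\chi=1$, we have $X'=\frac12(N'+Z+b)$. The weight $\min\{f(z),f(z+b)\}$ of this event is invariant under $(N,N',z)\mapsto(N',N,z+b)$, because the exchange turns $b$ into $-b$. Hence $(X,X')$ is exchangeable given $\hat P$. Its marginal $\nu_1$ is supported on $\Delta_m$ and does not depend on $\hat P$.

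If $|b|\le1/(7m)$, then (F2) and (F5) show that $\chi=1$ with probability at least $1/2$, given $(N,N',\hat P,\hat U)$. Apply Lemma~\ref{lem:smooth} conditionally on $\hat P$ to get
\[
\E|a|^r\le2\E|a\chi|^r+\Pr\big(|b|>\tfrac1{7m}\big)\le C\E I_{\nu_1^*}(\hat P)^{-r/2}+Cm^2/n .
\]

\emph{Step 3: replacing $\hat P$ by $P$.}
Let $\nu_2$ be the law of $\frac12(X^*+Z)$, where $X^*\sim\nu_1^*$ is independent of $Z$. If $|P-\hat P|\le1/(7m)$, then (F1) and (F3)--(F5) give
\[
\sqrt{I_{\nu_2}(P)}\le2\sqrt{I_{\nu_1^*}(\hat P)}+2\sqrt{40}\,m|P-\hat P|\le3\sqrt{I_{\nu_1^*}(\hat P)} .
\]
The complementary event has probability at most $49m^2/n$. Using (F4) on that event, we get $\E I_{\nu_1^*}(\hat P)^{-r/2}\le3\Gamma+49m^2/n$. Thus $\E|a|^r\le C\Gamma$, as required.

Finally, $R_n$ is nonincreasing in $n$. Letting $n\to\infty$ and then minimizing over $\A$ proves the last assertion. \qed

\subsection{Proof of Proposition~\ref{prop:lc}}

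The choice $\rho=1$ gives the lower bound. For the upper bound, we use the moment comparison of \citet{guedon}, combined with Borell's lemma. It states that for any log-concave random vector $X$, any norm $F$ and $0<r<1$,
\[
\|1/F(X)\|_r\le C/\|F(X)\|_2 .
\]
Apply it to $X=P_\A$ and $F=\sqrt{I_\nu}$, where $\nu$ has density $u^2$. Then $\|I^{-1/2}\|_r\le C(\E I)^{-1/2}\le C\lambda(\A,1)^{-1/2}$. Substitute this into \eqref{eq:holder} and minimize over $u$. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

Theorem~\ref{thm:main} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Under (a), the left side of \eqref{eq:bayes} tends to zero by dominated convergence, which gives (c).

\textbf{(d)$\Rightarrow$(c).}
Suppose $W(\mu)>0$. By Lemma~\ref{lem:least} and (F2), there are $\nu$ and $a>0$ with $\theta=\E[1-\TV(\nu,\nu+aP)]>0$. We run a Metropolis walk, as in \citep{smirnov}. Start from an independent $N_0\sim\nu$. At time $t$, choose a fair sign $s$ and accept the step $saP_t$ with probability
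\[
\frac{d\big(\nu\wedge(\nu-saP_t)\big)}{d\nu}(N_{t-1}).
\]
The flows for the two signs are reverses of each other, so every $N_t$ has law $\nu$ and lies in $\M$. Each step is accepted with probability $\theta$. Thus $\E V_T(a)\ge\theta T$, and (d) fails.

\textbf{(c)$\Rightarrow$(d).}
Fix $a,\theta>0$ and choose $\delta>0$ with $6(4\delta/a)^{\theta/2}<1$. By Theorem~\ref{thm:main}, some estimator based on the counts in $m$ cells has mean absolute error at most $\delta$ for every $N$. Identify measures with their cell masses, and put
\[
G(N,P)=\E[\hat\pi\mid N,P]-\pi(N).
\]
This is a polynomial, and $\E|G(N,P)|\le\delta$ for each $N\in\Delta_m$. Choose $\eta>0$ so that moving $N$ within $\Delta_m$ by at most $2\eta$ changes $G$ by at most $a/4$, for all $P$.

For $x\in\R^m$, let $\mathcal B(x)$ be the set of $P$ such that $|G(N,P)|\ge a/2$ for some $N\in\Delta_m$ with $|N-x|\le\eta$. Markov's inequality gives $\mu(\mathcal B(x))\le4\delta/a$. Fix a finite $\eta$-net $\mathcal N$ of $\Delta_m$.

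Consider a regrouping path with steps $s_taP_t$. Choose $x,y\in\mathcal N$ within $\eta$ of $N_0$ and $N_T$, respectively, and set
\[
x_t=x+a\sum_{i\le t}s_iP_i,\qquad y_t=y-a\sum_{i>t}s_iP_i .
\]
Both points are within $\eta$ of $N_t$. The pairs $(N_{t-1},P_t)$ and $(N_t,P_t)$ generate the same data, so $G(N_t,P_t)-G(N_{t-1},P_t)=s_ta$. At each nonzero step, therefore, $P_t\in\mathcal B(x_{t-1})$ or $P_t\in\mathcal B(y_t)$. If there are at least $\theta T$ nonzero steps, one of these alternatives occurs at least $\theta T/2$ times.

For fixed signs and net points, $x_{t-1}$ depends only on earlier draws and $y_t$ only on later draws. So either alternative holds throughout a given set of $j$ times with probability at most $(4\delta/a)^j$. A union bound over the alternative, the net point, the $3^T$ sign sequences and the $2^T$ sets of times gives
\[
\Pr\big(V_T(a)\ge\theta T\big)\le2|\mathcal N|\,6^T(4\delta/a)^{\theta T/2}\longrightarrow0 .
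\]
Since $\theta$ is arbitrary and $V_T(a)\le T$, this proves (d). \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

\textbf{Upper bound.}
Assume $W(\mu)>0$. Take $\nu$ from Lemma~\ref{lem:least} and let $Q=\E_\nu N$. Let $\mathcal H$ be the space of finite signed measures $h$ with $I_\nu(h)<\infty$.

For a cell $A$ of some $\A_k$ and $t>Q(A)$, use the test function $g=\exp(-N(A)/t)$. Then $g^2\le g$, and $\E g\ge1/\mathrm e$ by Jensen's inequality. For $h\in\mathcal H$, (F1) gives $|h(A)|\E g/t\le\sqrt{I_\nu(h)\E g}$. Hence
\[
|h(A)|\le\sqrt{\mathrm e\,I_\nu(h)}\,Q(A).
\]
This extends to all measurable $A$. So $h$ has a density with respect to $Q$, bounded by $\sqrt{\mathrm e\,I_\nu(h)}$.

The score embeds $\mathcal H$ isometrically in the separable space $L^2(\nu)$. Choose a finite or countable orthonormal basis of $\mathcal H$, with densities $f_j$. Applying the bound to all finite rational combinations shows that $\sum_jf_j^2\le\mathrm e$ outside a $Q$-null set. Put $\phi=(f_j)_j/\sqrt{\mathrm e}$, and $\phi=0$ on that set. Expanding $P\in\mathcal H$ in the basis gives $\|P\|_{Q,\phi}\le\sqrt{\mathrm e\,I_\nu(P)}$.

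Replacing $(Q,\phi)$ by $(Q/Q(\X),Q(\X)\phi)$ makes $Q$ a probability measure without changing this norm. Therefore $W(\mu)\le2\sqrt{\mathrm e}\,K(Q,\phi)\le4K(Q,\phi)$.

\textbf{Lower bound.}
Fix $(Q,\phi)$ with $M=M(\phi)<\infty$, and fix a partition $\A$. Let $\phi_j$ be the $Q$-average of $\phi$ on $A_j$, or zero if $Q(A_j)=0$. Let $\xi$ be standard Gaussian on the span of the $\phi_j$. The function $F(\xi)=\max_j|\langle\xi,\phi_j\rangle|$ is $1$-Lipschitz, and $\E F\le M$ by convexity. So $\psi=\min\{1,(3M-F)_+\}$ is $1$-Lipschitz, and $\E\psi^2\ge\Pr(F\le2M)\ge1/2$.

Reweight the law of $\xi$ by $\psi^2/\E\psi^2$. The new law has Fisher information along $b$ equal to
\[
\frac{\E(\psi\langle b,\xi\rangle-2\partial_b\psi)^2}{\E\psi^2}\le18|b|^2 .
\]
Under the new law, $N_j=Q(A_j)\big(\frac12+\frac{\langle\xi,\phi_j\rangle}{6M}\big)$ defines a vector in $\Delta_m$. Call its law $\nu$. If $dP=\langle b,\phi\rangle dQ$, shifting $\xi$ by the projection of $6Mb$ onto the span shifts $N$ by $P_\A$. Thus $I_\nu(P_\A)\le648M^2\|P\|_{Q,\phi}^2$. Lemma~\ref{lem:dual} gives $W(\mu,\A)\ge K(Q,\phi)/(13M)$ for every $\A$.

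The two consequences follow from Theorem~\ref{thm:equiv}. \qed

\subsection{Proof of Theorem~\ref{thm:haar}}

The next lemma is Lemma~1.4 of \citet{karingula}, which builds on \citep{guo}. They state it for finite support. We repeat their argument for compact support.

\begin{lemm}\label{lem:sign}
Let $\nu$ be a compactly supported law on $\R^m$ with mean $\bar x$. If $\TV(\nu,\nu+6v_i)\le1/3$ for $i\le T$, then $\bar x+\sum_is_iv_i\in\conv\supp\nu$ for some signs $s_i\in\{\pm1\}$.
\end{lemm}

\begin{proof}
We induct on $T$, in all dimensions at once. The case $T=0$ is clear. Let $\nu_\pm=\nu\pm3v_T$. Define a law $\tilde\nu$ on $\R^m\times\{0,1\}$ by placing $\frac12(\nu_+\vee\nu_-)$ on layer $0$ and $\frac12(\nu_+\wedge\nu_-)$ on layer $1$. Its mean is $(\bar x,b)$ with $b\ge1/3$. Sorting two numbers is a contraction in $\ell^1$, so $\tilde\nu$ satisfies the hypothesis for the vectors $(v_i,0)$, $i<T$.

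By induction, $(y,b)$ is a convex combination of points of $\supp\tilde\nu$ for some $y=\bar x+\sum_{i<T}s_iv_i$. The points on layer $1$ have total weight $b$. A point on layer $0$ can be moved into $\supp\nu$ by at least one of $\pm3v_T$, and a point on layer $1$ by both. Hence $y+tv_T\in\conv\supp\nu$ for all $t\in[t_0-3b,t_0+3b]$, for some $t_0$ with $|t_0|\le3(1-b)\le2$. This interval contains $1$ or $-1$.
\end{proof}

The following bound will also be used for Theorem~\ref{thm:rates}.

\begin{lemm}\label{lem:lower}
In model \eqref{eq:haar}, let $b_\ell>0$ satisfy $\sum_\ell b_\ell\le1/4$, and let $0\le L\le\infty$. Then $R_n(\mu)\ge c/(1+\Theta)$, where
\[
\Theta=\Big(\sum_{\ell<L}\frac{2^\ell\varepsilon_\ell^2}{b_\ell^2}\Big)^{1/2}+\sqrt n\sum_{\ell\ge L}\frac{\varepsilon_\ell^2}{b_\ell}.
\]
\end{lemm}

\begin{proof}
Let $\pi_0=1/4$ and $\pi_1=1/4+\delta$, with $0<\delta\le1/4$. Take independent copies $\xi'_B$ of the $\xi_B$, and independent $\zeta_B$ as in (F5). Under hypothesis $i\in\{0,1\}$, let $N$ have density
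\[
1-\pi_i+\sum_\ell\sum_{B\in\D_\ell}(\pi_{1-i}\varepsilon_\ell\xi'_B+b_\ell\zeta_B)h_B .
\]
This measure is nonnegative, has mass $1-\pi_i$, and is independent of $P$. The density of $U$ is $1+\sum_BY_B^{(i)}h_B$, where
\[
Y_B^{(i)}=\pi_i\varepsilon_\ell\xi_B+\pi_{1-i}\varepsilon_\ell\xi'_B+b_\ell\zeta_B .
\]
We show that the two laws of $(\Sp,(Y_B)_B)$ are within $C\delta\Theta$ in total variation. The same bound then holds for $(\Sp,\Su)$, and Le Cam's two-point argument with $\delta=c/(1+\Theta)$ proves the lemma.

It suffices to treat the $Y_B$ on finitely many levels, with a bound independent of their number. We change $Y^{(0)}$ to $Y^{(1)}$ on all levels below $L$ at once, and then on the other levels one at a time. For densities $f,g$, write $\mathrm H^2=\int(\sqrt f-\sqrt g)^2$ and $\mathrm D=\int(f-g)^2/(f+g)$. Recall that $\TV^2\le\mathrm H^2\le\mathrm D\le2\mathrm H^2$, and that $\mathrm H^2$ is subadditive over products.

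Given $(\xi,\xi')$, the two laws of $Y_B$ differ by a shift of at most $2\delta\varepsilon_\ell$. Since $\zeta$ has Fisher information $40$,
\begin{equation}\label{eq:hell}
\mathrm H^2\le40\,\delta^2\varepsilon_\ell^2/b_\ell^2 .
\end{equation}
Conditioning on $(\xi,\xi',\Sp)$ and summing \eqref{eq:hell} bounds the cost of the first change by $C\delta$ times the first term of $\Theta$.

Now consider a change at one level $\ell\ge L$. Condition on $(\xi,\xi',\zeta)$ at all other levels, and on the box of $\D_\ell$ containing each positive point. This information is independent of the variables at level $\ell$. Let $X_B$ list the $n_B$ positive points in $B$. The pairs $(X_B,Y_B)$, $B\in\D_\ell$, are conditionally independent.

Let $F,F'$ be the densities of $X_B$ when the coefficient of $B$ is $\xi_B$ and $\xi'_B$, respectively. Let $G,G'$ be the densities of $Y_B^{(0)},Y_B^{(1)}$ given $(\xi_B,\xi'_B)$. Exchanging $\xi_B$ with $\xi'_B$ exchanges $F$ with $F'$ and $G$ with $G'$. So the two densities of $(X_B,Y_B)$ are
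\[
f_0=\tfrac12\E[FG+F'G'],\qquad f_1=\tfrac12\E[FG'+F'G],
\]
with expectation over $(\xi_B,\xi'_B)$. Thus $f_0\pm f_1=\frac12\E[(F\pm F')(G\pm G')]$. Cauchy--Schwarz gives
\[
\mathrm D(f_0,f_1)\le\tfrac12\E[\mathrm D(F,F')\,\mathrm D(G,G')].
\]
The density \eqref{eq:haar} is at least $1/2$, so $\mathrm D(F,F')\le Cn_B\varepsilon_\ell^2$. Use \eqref{eq:hell} and sum over $B$, noting that $\sum_Bn_B=n$. The change at level $\ell$ costs at most $C\delta\sqrt n\,\varepsilon_\ell^2/b_\ell$ in total variation. Summing over $\ell\ge L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Take $\A=\D_L$ and identify densities with their vectors of cell masses. The vector $P_\A$ is an affine image of a uniform point in a cube, so it is log-concave. By Theorem~\ref{thm:main} and Proposition~\ref{prop:lc}, the upper bound follows once we prove
\begin{equation}\label{eq:eig}
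\E I_\nu(P_\A)\ge4+\Sigma_L^3/243
\end{equation}
for every law $\nu$ on $\Delta_{2^L}$ with finite information in all directions.

The exchanges of the two halves of a box, at levels below $L$, generate a finite group of coordinate permutations. This group preserves the law of $P_\A$, acts transitively on each $\D_\ell$ with $\ell\le L$, and permutes the $h_B$ up to sign. By convexity in $\nu$, we may assume that $\nu$ is invariant. Its mean is then a constant density $\bar x\le1$, and $J_\ell=I_\nu(h_B)$ is the same for all $B\in\D_\ell$.

By (F2), the vectors $h_B/(9\sqrt{J_\ell})$ satisfy the hypothesis of Lemma~\ref{lem:sign}. Hence there are signs with
\[
\bar x+\sum_{\ell<L}\sum_{B\in\D_\ell}\frac{s_Bh_B}{9\sqrt{J_\ell}}\ge0\quad\text{on }\X .
\]
Descend from $\X$ by always choosing the half on which $s_Bh_B=-1$, as in the tree example of \citet{kunisky}. Evaluating on the final box gives $\sum_{\ell<L}J_\ell^{-1/2}\le9$. H\"older's inequality now yields
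\[
\Sigma_L^3\le\Big(\sum_{\ell<L}2^\ell\varepsilon_\ell^2J_\ell\Big)\Big(\sum_{\ell<L}J_\ell^{-1/2}\Big)^2\le81\sum_{\ell<L}2^\ell\varepsilon_\ell^2J_\ell .
\]
By (F1), $\E I_\nu(P_\A)=I_\nu(1)+\frac13\sum_{\ell<L}2^\ell\varepsilon_\ell^2J_\ell$, where $1$ is the uniform density. Together with (F4), this proves \eqref{eq:eig}.

Letting $L\to\infty$ gives the upper bound on the limit. If $\Sigma_\infty<\infty$, apply Lemma~\ref{lem:lower} with $L=\infty$ and $b_\ell=(2^\ell\varepsilon_\ell^2)^{1/3}/(4\Sigma_\infty)$. Then $\Theta=4\Sigma_\infty^{3/2}$, which gives the matching lower bound. The last assertion follows from Theorem~\ref{thm:equiv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

Put $\alpha=s/d$. Constants may now depend on $\alpha$ and $\varepsilon_0$. Since $R_n$ is nonincreasing and at most one, it suffices to consider large $n$. Theorem~\ref{thm:haar} settles the case $\alpha>1/2$. With $L=\lfloor\log_8n\rfloor$, it also gives the upper bound for $\alpha=1/2$.

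\textbf{Lower bounds for $\alpha\le1/2$.}
Let $L$ be the first level with $2^L\ge n\varepsilon_L^2$, so that $2^L\asymp n^{1/(1+2\alpha)}$. Set
\[
t_\ell=\big(\varepsilon_\ell^2\min\{2^\ell,n\varepsilon_\ell^2\}\big)^{1/3},\qquad T=\sum_\ell t_\ell,\qquad b_\ell=\frac{t_\ell}{4T}.
\]
The $t_\ell$ decay geometrically from level $L$ on. Hence, in Lemma~\ref{lem:lower},
\[
\Theta\le4T^{3/2}+4T\sum_{\ell\ge L}t_\ell^{1/2}\le CT^{3/2}.
\]
If $\alpha=1/2$, then $T\asymp\log n$. If $\alpha<1/2$, then $T^{3/2}\asymp2^{L/2}\varepsilon_L\asymp n^{(1-2\alpha)/(2+4\alpha)}$. Both lower bounds follow.

\textbf{Upper bound for $\alpha<1/2$.}
Run Algorithm~\ref{alg} at the stated level $\ell$. Write $k=2^\ell\asymp n^{1/(1+2\alpha)}$ and $\varepsilon=\varepsilon_\ell$.

We first bound $\hat U_2(g)-\pi\hat P_2(g)$. Exchange the two halves of one box $B\in\D_\ell$, both in $P$ and in the first positive subsample. This preserves their joint law and the $U$-masses of all boxes in $\D_\ell$. It reverses $z_B$ and leaves the other signs unchanged. So all cross terms in $\E N(g)^2$ vanish, and
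\[
\E N(g)^2\le\sum_BN(B)^2\Pr(\chi_B=1).
\]
If $N(B)>8/k$, Chebyshev's inequality and $U(B)\ge N(B)$ give $\Pr(\chi_B=1)\le4/(n'N(B))$. Since $k\le n'$, every term of the sum is at most $8N(B)/k$. Thus $\E N(g)^2\le8/k$. Given $P$ and $g$, the variable $\hat U_2(g)-\pi\hat P_2(g)$ has mean $N(g)$ and variance at most $2/n'$. Therefore
\begin{equation}\label{eq:num}
\E\big(\hat U_2(g)-\pi\hat P_2(g)\big)^2\le10/k .
\end{equation}

For the denominator, note that $P(g)=(\varepsilon/k)\sum_B\chi_Bz_B\xi_B$. Let $n_B$ count the points of the first positive subsample in $B$. By the Chernoff bound, $n_B\ge n'/(4k)$ for all $B$, except with probability $k\exp(-n'/(16k))$. Condition on such counts, on the coefficients below level $\ell$, and on the $\chi_B$. The pairs $(z_B,\xi_B)$ are then independent, and each $\xi_B$ is still uniform.

Given $\xi_B$, a positive point in $B$ has $\E h_B=\theta_B\xi_B$, where $\theta_B=\varepsilon/(kP(B))\ge2\varepsilon/3$. Thus $\E[z_B\xi_B\mid\xi_B]\ge0$. When $|\xi_B|\ge1/2$, Hoeffding's inequality gives
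\[
\Pr(z_B\ne\operatorname{sign}\xi_B\mid\xi_B)\le\exp(-n_B\theta_B^2/8)\le\exp(-100/72)<\tfrac14 .
\]
Hence $\E z_B\xi_B\ge1/8$. At least $3k/4$ boxes have $\chi_B=1$, so Hoeffding's inequality gives $P(g)\ge\varepsilon/16$ except with probability $\exp(-ck)$. Since $n'\varepsilon^2\ge100k$, a further application gives $\hat P_2(g)\ge\varepsilon/32$ except with additional probability $\exp(-ck)$.

Combining this with \eqref{eq:num}, uniformly over $N\in\M$,
\[
\E|\hat\pi-\pi|\le\frac{32\sqrt{10}}{\varepsilon\sqrt k}+k\exp\Big(-\frac{n'}{16k}\Big)+2\exp(-ck)\le Cn^{-\frac{1-2\alpha}{2+4\alpha}},
\]
because $k$ and $n'/k$ both grow polynomially in $n$. As $\|\cdot\|_r\le\|\cdot\|_1$, the proof is complete. \qed

\end{document}
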